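# The Learnability of Bosonic Circuits of Constant Non-Gaussian Depth

Claude

*Autonomous unpublished manuscript*

Efficient tomography of bosonic states has so far relied on non-Gaussianity that is scarce or that enters only once. Iosue et al. [1] showed that a Fock state followed by a Gaussian unitary, as in BosonSampling [2], can be learned from four moments, which answered a question of Aaronson and Grewal [3]. They placed these states in a hierarchy of $G_t$ states, the thermal and ground states of degree-$t$ Hamiltonians. They conjectured that the gapped ground states are efficiently learnable for every fixed $t$.

The standard model of continuous-variable computation [4] supplies natural states at the higher levels of this hierarchy. A *circuit of depth $d$* on $n$ modes is a unitary

$$U=G_d\,e^{iP_d(x)}\,G_{d-1}\cdots G_1\,e^{iP_1(x)}\,G_0. \tag{1}$$

Here the $G_\ell$ are arbitrary Gaussian unitaries, and the $P_\ell$ are real polynomials of degree at most $k+1$ in the positions, with $k\ge2$. Cubic phase gates correspond to $k=2$. For a Fock state $|\boldsymbol f\rangle$, the output $U|\boldsymbol f\rangle$ is a gapped $G_t$ state with $t=4k^d$, and $d=0$ gives the states of [1]. We ask:

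*Can a circuit with several full layers of non-Gaussian gates be learned from copies of one output state?*

We show that it can. One output state reveals the action of the circuit on all other inputs, even when the learner does not know which input was used.

An *input* will mean any pure or mixed state with a definite total photon number. A *passive* unitary is a linear optical unitary times a phase. Passive unitaries map inputs to inputs, so $U$ can at best be learned up to a passive unitary on its input side.

Let $\Pi_{\le E}$ project onto at most $E$ photons. Write $G_\ell^\dagger rG_\ell=S_\ell r+b_\ell$, where $r=(x,p)$ lists the quadratures. We call (1) *$\kappa$-bounded* if all $\|S_\ell\|$, all $|b_\ell|$ and all coefficients of the $P_\ell$ are at most $\kappa$ in magnitude. Throughout, $\kappa,E\ge1$, $0<\varepsilon<1$, and $M=n+\kappa+E$.

**Theorem 1** (Informational completeness)**.** *Let $U$ and $V$ be circuits of depth $d$.*

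*(a) If $\rho,\rho'$ are inputs and $U\rho U^\dagger$, $V\rho'V^\dagger$ have the same moments up to order $4k^d$, then $U=VO$ for a passive $O$.*

*(b) There is a constant $C=C(d,k)$ with the following property. Let $U,V$ be $\kappa$-bounded, and let $|\boldsymbol f\rangle,|\boldsymbol g\rangle$ be Fock states with at most $E$ photons. If the moments of $U|\boldsymbol f\rangle$ and $V|\boldsymbol g\rangle$ up to order $4k^d$ agree to within $(\varepsilon/M)^C$, then $\|(U-VO)\Pi_{\le E}\|\le\varepsilon$ for a passive $O$.*

By (b), polynomially many samples of $U|\boldsymbol f\rangle$ determine any bounded circuit of constant depth, but the implied search takes exponential time. Our main result replaces the search by a polynomial-time algorithm, under an explicit nondegeneracy condition. Let $B(S)$ denote the upper right $n\times n$ block of $S$, which converts momenta into positions. A $\kappa$-bounded circuit is *$\kappa$-regular* if

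$$P_\ell=\sum_{j=1}^n\gamma_{\ell j}x_j^{k+1}+(\text{any terms of degree}\le k),\qquad |\gamma_{\ell j}|\ge\frac1\kappa,\tag{2}$$

and $\|B(S_\ell)^{-1}\|\le\kappa$ for $1\le\ell\le d-1$. Nothing further is required of $G_0$ or $G_d$.

**Theorem 2** (Algorithmic efficiency)**.** *Fix $d$ and $k$. Let $U$ be an unknown $\kappa$-regular circuit of depth $d$, and let $\rho$ be an unknown input with at most $E$ photons. A classical algorithm takes $\mathrm{poly}(n,\kappa,E,1/\varepsilon)\log(2/\beta)$ heterodyne samples of $U\rho U^\dagger$, runs in time polynomial in this number, and outputs a circuit $\hat U$ of depth $d$. With probability at least $1-\beta$,*

$$\|(U-\hat UO)\Pi_{\le E}\|\le\varepsilon\quad\text{for some passive }O.$$

The input may be an arbitrary entangled state that is itself too complex to learn. When it is a Fock state, we learn the output state as well.

**Corollary 3.** *If $\rho$ is an unknown Fock state $|\boldsymbol f\rangle$, the same resources suffice to find a circuit $V$ of depth $d$ and a Fock state $|\boldsymbol g\rangle$ with $|\langle\boldsymbol f|U^\dagger V|\boldsymbol g\rangle|\ge1-\varepsilon$.*

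For example, $d$ Trotter steps of a network of quartic oscillators, with arbitrary quadratic and cubic couplings, form a regular circuit: $B$ is the time step times the identity. More generally, inverse-polynomial noise in the gates ensures regularity.

**Proposition 4** (Regularity is typical)**.** *Take a $\kappa$-bounded circuit of depth $d\ge1$ whose $P_\ell$ have the form in (2), with arbitrary, possibly zero, $\gamma_{\ell j}$. Add noise to each $\gamma_{\ell j}$, and follow each $G_\ell$ by a common phase rotation $\theta_\ell$ of all modes. Let all these perturbations be independent and uniform in $[-\nu,\nu]$, with $0<\nu\le1$. With probability at least $1-\beta$, the result is $3\kappa nd/(\nu\beta)$-regular.*

The exponents in these results grow rapidly with $d$ and $k$. We do not prove time efficiency for degenerate circuits, and we do not settle the conjecture of [1] for all gapped $G_t$ states.

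**Technical obstacles and comparison to related work.** Table 1 lists the closest results. Each uses a Gaussian change of frame that either confines the non-Gaussianity to a few modes or splits it into single-mode pieces. The circuits (1) offer no such reduction, since each non-Gaussian layer acts on all modes in its own frame. The light-cone methods for shallow qubit circuits [8, 9] do not apply either, because one Gaussian layer can couple every pair of modes. For qubits, the analogous unitaries with one layer of $T$ gates were learned only recently [10].

| | Non-Gaussian resource | Access | Learns | Cost |
|---|---|---|---|---|
| Mele et al. [5] | $t$ local gates | one state | state | exponential in $t$ |
| Zhao et al. [6] | product input | one state | state | poly samples, exp time |
| Iosue et al. [1] | Fock input | one state | state | poly samples and time |
| Zhao and Zhuang [7] | one layer of single-mode gates | many coherent probes | unitary | poly queries |
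| (This work) | Fock input and any constant number of regular layers | one state | state and unitary | poly samples and time |

*Table 1: Learning algorithms for non-Gaussian bosonic systems.*

The single layer in [7] may contain arbitrary gates, including Kerr gates, so our result does not subsume it. Theorem 1 fails for Kerr gates, which fix the vacuum. Its nearest precedent is the fact that a unitary preserving the stellar rank of all states is Gaussian [11]. For the circuits (1), we show that one state suffices.

Our algorithm draws on several existing ideas. Correlation matrices reveal the operators that annihilate a state [12]. The leading terms of these operators define the characteristic variety of $D$-module theory [13]. Real zero sets can be extracted using pseudo-expectations [14, 15]. We also use Bombieri's inequality, with Reznick's proof [16]. In the classical setting, polynomial transformations of Gaussians have been learned under random perturbations [17].

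## Techniques and proofs

**Conventions.** We have $[r_i,r_j]=i\Omega_{ij}$ with $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Put $a_j=(x_j+ip_j)/\sqrt2$ and $N=\sum_ja_j^\dagger a_j=(|r|^2-n)/2$. Let $\Pi_s$ project onto $N=s$, and let $\pi(x,p)=x$. A phase layer acts by

$$e^{-iP(x)}\,r\,e^{iP(x)}=(x,\;p+\nabla P(x)).\tag{3}$$

Hence conjugation by a circuit of depth $d$, or by its inverse, multiplies degrees by at most $k^d$. Circuits preserve Schwartz space, on which all our operator identities hold.

We expand a polynomial $c$ in the ordered monomials $x^\mu p^{\mu'}$ and write $\|c\|$ for the Euclidean norm of its coefficients. Moments are expectations of these monomials. The *$w$-degree* of such a monomial is $|\mu|+w|\mu'|$, so $w=1$ gives the ordinary degree. Given a bound $t$ on the $w$-degree of $c$, the *top part* $c_{\rm top}$ consists of the terms of $w$-degree exactly $t$, read as a commutative polynomial. Reordering creates only lower terms, so top parts multiply.

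We write $X\lesssim Y$ for $X\le M^CY$. Here $C$, like the constants in $O(\cdot)$, depends only on $d$ and $k$, and may change from line to line. "Regular" means $\kappa'$-regular for some $\kappa'\lesssim1$. We use the following elementary facts about polynomials of degree $O(1)$.

- They form a space of dimension $\lesssim1$, and $\|cc'\|\lesssim\|c\|\|c'\|$.
- They satisfy $\|c\,\Pi_{\le s}\|\lesssim\|c\|(s+1)^{\deg c/2}$.
- Conjugation by $O(1)$ layers with parameters $\lesssim1$ is a linear map on them. Its norm, and its Lipschitz constant in the parameters, are $\lesssim1$.

Suppose $\rho$ commutes with $N$ and has at most $E$ photons. Invariance under $e^{i\pi N/2}$ shows that $\rho$ has mean zero and that its covariance matrix $\Sigma_0$ commutes with $\Omega$. The uncertainty relation gives $\|\Sigma_0^{\pm1}\|\lesssim1$.

**Lemma 5.** *For $\Sigma\succ0$, let $\Phi(\Sigma)$ be the positive solution $X$ of $X\Sigma^{-1}X=\Omega\Sigma^{-1}\Omega^T$. If $S$ is symplectic and $\Sigma_0\succ0$ commutes with $\Omega$, then $\Phi(S\Sigma_0S^T)=SS^T$. The matrix $\Phi(\Sigma)$ is always symplectic. On matrices with $\|\Sigma^{\pm1}\|\lesssim1$, the Lipschitz constant of $\Phi$ is $\lesssim1$.*

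*Proof.* The unique positive solution is $\Sigma^{1/2}(\Sigma^{-1/2}\Omega\Sigma^{-1}\Omega^T\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$, which gives the Lipschitz bound. For $\Sigma=S\Sigma_0S^T$ and $X=SS^T$, both sides of the equation equal $S\Sigma_0^{-1}S^T$. By Williamson's theorem [18], every $\Sigma\succ0$ has this form. ∎

**One output state determines the circuit.** The idea behind Theorem 1 is that a circuit which keeps the photon number of one vector finite can increase photon numbers only linearly.

**Proposition 6.** *If a circuit $W$ of any depth maps some nonzero vector with finitely many photons to another such vector, then $W$ is Gaussian.*

*Proof.* Let $\chi$ and $W\chi$ have at most $m$ and $m'$ photons, and let $\Delta$ be the degree of $WrW^\dagger$. Choose $\mu$ with $\langle\mu|\chi\rangle\ne0$ and $|\mu|$ maximal. Then $a^\mu\chi$ is a nonzero multiple of the vacuum. So every vector with at most $s$ photons equals $c\chi$ for a polynomial $c$ of degree at most $s+m$. Its image

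$$Wc\chi=(WcW^\dagger)\,W\chi$$

has at most $m'+\Delta(s+m)$ photons.

Put $N'=W^\dagger NW$ and $F=m'+\Delta(N+m)$. We have shown that $\mathbf 1[N'>v]\le\mathbf 1[F>v]$ for every integer $v\ge0$. Summing over $v$ gives $N'\le F$ as quadratic forms.

Now let $D$ be the largest degree among the components of $W^\dagger rW$. Their top parts are real, so the degree-$2D$ part of $N'$ is a nonzero sum of squares. Along some ray of coherent states, $\langle N'\rangle$ therefore grows as the $2D$-th power of the amplitude, while $\langle F\rangle$ grows quadratically. Thus $D=1$, and $W$ is Gaussian. ∎

*Proof of Theorem 1(a).* Let $\rho'$ have $m'$ photons, and put $W=V^\dagger U$. The polynomial $(VNV^\dagger-m')^2$ has degree at most $4k^d$. Its expectation vanishes in $V\rho'V^\dagger$, hence in $U\rho U^\dagger$. So $W\rho W^\dagger$ has exactly $m'$ photons, and Proposition 6 gives $W^\dagger rW=Sr+b$.

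Both $\rho$ and $W\rho W^\dagger$ have mean zero, so $b=0$. Both covariance matrices commute with $\Omega$, so Lemma 5 gives $SS^T=I$. Hence $W$ is passive. ∎

For a stable version, applying a polynomial of degree $J$ could amplify errors exponentially in $J$. We first show that the relevant errors are exponentially small in $J$.

*Proof of Theorem 1(b).* Put $W=V^\dagger U$, $r'=W^\dagger rW$, $N'=W^\dagger NW$ and $\Pi'_s=W^\dagger\Pi_sW$. Let $m$ and $m'$ be the photon numbers of $f=|\boldsymbol f\rangle$ and $|\boldsymbol g\rangle$. Fix an integer $R\ge M$. As in (a), $\delta^2:=\|(N'-m')f\|^2$ is $\lesssim$ the discrepancy between the moments. It suffices to prove that $\delta\le R^{-C}$, for a large enough $C$, implies $\|(W-O)\Pi_{\le E}\|\lesssim1/R$ for a passive $O$.

*Step 1: tails.* The vector $(N'-m')f$ is a combination of Fock states that differ from $f$ by $O(1)$ creations and annihilations. Each of these is obtained from $f$ by a ladder monomial with coefficient at most 1. Hence

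$$(N'-m')f=cf,\qquad\deg c=O(1),\qquad\|c\|\lesssim\delta.$$

Let $\Delta=O(1)$ bound the degrees of $c$, $N$ and the $r_i$ as polynomials in $r'$. Set $J=256R^2$ and $s_0=m'+(J+1)\Delta=O(R^2)$. Applying $\Pi'_s$ to the last identity gives, with $\theta=\delta R^C$,

$$\|\Pi_s'f\|\le\theta\max_{|i|\le\Delta}\|\Pi'_{s+i}f\|\qquad(m'<s\le2s_0).$$

Iterating $J$ times yields $\|\Pi'_sf\|\le\theta^J$ whenever $|s-s_0|\le\Delta$.

*Step 2: truncation.* Put $\tilde f=\Pi'_{\le s_0}f$ and $\chi=\Pi_m\tilde f$. Then $\|\chi\|\ge\langle f|\tilde f\rangle\ge1-\delta^2$. The vector

$$\zeta=(N-m)\tilde f=[N,\Pi'_{\le s_0}]f$$

involves only the components bounded in Step 1. So $\|\zeta\|\le R^C\theta^J$, and $\zeta$ is supported on $N'\le s_0+\Delta$. Applying $N+J$ to it $J$ times stays within $N'\le2s_0$, where each application has norm at most $R^C$. Since $|N-m|\ge1$ off the range of $\Pi_m$,

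$$\|(N+J)^J(\tilde f-\chi)\|\le\|(N+J)^J\zeta\|\le(R^C\theta)^J.\tag{4}$$

*Step 3: displacements.* Let $X=\alpha\cdot a^\dagger-\bar\alpha\cdot a$ with $|\alpha|\le R$, and let $Y=\sum_{j\le J}X^j/j!$. Expanding $X^j$ into $2^j$ words gives

$$\|X^j\psi\|\le(2R)^j\|(N+j)^{j/2}\psi\|.$$

Consequently,

$$\|(e^X-Y)\chi\|\le\sum_{j>J}\big(2\sqrt2\,eR/\sqrt j\big)^j\le2^{-J}.$$

By (4) and the smallness of $\delta$, also $\|Y(\tilde f-\chi)\|\le2^{-J}$. The vector $Y\tilde f$ is supported on $N'\le2s_0$. Hence $\psi_\alpha=e^X\chi$ satisfies $\|\Pi'_{>2s_0}\psi_\alpha\|\le2^{1-J}$. Since $\|r_i'\psi_\alpha\|\le R^C$,

$$|\langle\psi_\alpha|r'_i|\psi_\alpha\rangle|\le\|r_i'\Pi'_{\le2s_0}\|+2^{1-J}R^C=O(R).$$

*Step 4: linearity.* Write $\approx$ for equality up to an error $\lesssim1/R$. By Step 3, the polynomial $z\mapsto\langle\chi|r_i'(r+z)|\chi\rangle/\|\chi\|^2$ is $O(R)$ on the ball of radius $R$. Its coefficients of degree at least 2 are therefore $\approx0$.

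This polynomial arises from $r_i'$ through a linear map that is the identity plus a degree-lowering map of norm $\lesssim1$. The inverse map has the same form. Thus $r'\approx Sr+b$ in coefficient norm, where Hermiticity lets us take $S$ and $b$ real. The commutation relations give $A:=S\Omega S^T\Omega^{-1}\approx I$. Since $A\Omega=\Omega A^T$, replacing $S$ by $A^{-1/2}S$ makes $S$ exactly symplectic.

The state $Wf$ then has mean $\approx b$ and covariance $\approx S\Sigma_0S^T$, where $\Sigma_0$ is the covariance of $f$. Because $\|(N-m')Wf\|=\delta$, these moments are also $\approx$ those of the normalized $m'$-photon component of $Wf$. Hence $b\approx0$, and Lemma 5 gives $SS^T\approx I$. So for some passive $O$, the unitary $W_1=O^\dagger W$ satisfies $W_1^\dagger rW_1\approx r$.

*Step 5: operator norm.* For $s\le E$ we have $(N-s)W_1\Pi_s\approx0$, so $W_1\Pi_s\approx\Pi_sW_1\Pi_s$. Put $X_s=\Pi_s(W_1-I)\Pi_s$, and choose the phase of $O$ so that $X_0\approx0$. From $\Pi_s=s^{-1}\sum_ja_j^\dagger\Pi_{s-1}a_j$ and $[W_1,a_j^\dagger]\Pi_{\le E}\approx0$ we obtain

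$$X_s\approx\frac1s\sum_ja_j^\dagger X_{s-1}a_j.$$

The right side has norm at most $\|X_{s-1}\|$, because $\psi\mapsto(a_j\psi/\sqrt s)_j$ is an isometry on $s$ photons. The errors thus accumulate additively, and $(W_1-I)\Pi_{\le E}\approx0$. ∎

**The asymptotes of an output state.** We turn to Theorem 2. Intuitively, the tails of the output follow the last gate of the circuit. They first point along the momentum directions of that gate. Once those directions are known, a weighted rescaling shows the graph $p=\nabla P(x)$. We make this precise through top parts, in two situations.

- **Situation A.** $T$ is a regular circuit of depth $\ell$, with $1\le\ell\le d$, whose last Gaussian layer has matrix $S$. Put
$$w=1,\qquad t=2k^\ell,\qquad\varphi(\xi)=S(0,\xi),\qquad u(r)=\pi S^{-1}r.$$

- **Situation B.** $T=e^{iP(x)}V$, where $\|P\|\lesssim1$, $\deg P\le w+1$ and $2\le w\le k$. The circuit $V$ is regular of depth $\ell-1$, with $1\le\ell\le d$. If $\ell\ge2$, its last Gaussian layer has $\|B^{-1}\|\lesssim1$. Let $P^*$ be the degree-$(w+1)$ part of $P$, possibly zero, and put
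$$t=2wk^{\ell-1},\qquad\varphi(\xi)=(\xi,\nabla P^*(\xi)),\qquad u(r)=p-\nabla P^*(x).$$

In both situations the image of $\varphi:\mathbb R^n\to\mathbb R^{2n}$ is the zero set of $u$. We call it the *asymptote*. We write $S_0$ for the matrix of the first Gaussian layer of $T$.

A *chain* is a composition of $O(1)$ maps of $\mathbb R^n$. Each is either the coordinatewise $k$-th power or a linear map $A$ with $\|A^{\pm1}\|\lesssim1$.

**Lemma 7.** *In either situation there are chains $q,q'$, each with at most $d$ power maps, and an integer $t'=O(1)$, such that:*

*(i) $TrT^\dagger$ has $w$-degree at most $t/2$, with top part $S_0^{-1}(0,q'(u))$.*

*(ii) If $c$ has $w$-degree at most $t$, then $T^\dagger cT$ has ordinary degree at most $t'$, with top part $(c_{\rm top}\circ\varphi\circ q)(\pi S_0r)$.*

*Proof.* Let $V$ be regular of depth $j\ge1$, with first and last Gaussian matrices $S_0$ and $S$. We claim that the top parts at degree $k^j$ are

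$$(V^\dagger rV)_{\rm top}=S\big(0,q(\pi S_0r)\big),\qquad(VrV^\dagger)_{\rm top}=S_0^{-1}\big(0,q'(\pi S^{-1}r)\big),\tag{5}$$

where $q$ and $q'$ are chains with $j$ power maps.

Suppose the positions entering a phase layer have top part $y$. By (2) and (3), the quadratures leaving it have top part $\big(0,((k+1)\gamma_iy_i^k)_i\big)$. The next Gaussian layer turns these momenta into positions through its block $B$. Induction gives the first formula. The second follows because $B(S^{-1})=-B(S)^T$ for symplectic $S$, so $V^\dagger$ is regular too. This proves Situation A, with $t'=tk^\ell$.

In Situation B, we obtain $TrT^\dagger$ from $VrV^\dagger$ by substituting $p-\nabla P$ for $p$. Since $w>1$, only the pure momentum terms of degree $k^{\ell-1}$ reach $w$-degree $t/2$. So the top part is $(VrV^\dagger)_{\rm top}$ evaluated at $(0,u)$. This equals $S_0^{-1}(0,u)$ if $\ell=1$, and $S_0^{-1}(0,q'(-B^Tu))$ if $\ell\ge2$. This proves (i).

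For (ii), equation (3) and $w>1$ show that $e^{-iP}ce^{iP}$ has ordinary degree at most $t$, with top part $c_{\rm top}(\varphi(x))$. The top part of $V^\dagger xV$ is $\pi S_0r$ if $\ell=1$, and $Bq(\pi S_0r)$ otherwise. This proves (ii), with $t'=tk^{\ell-1}$. ∎

The next lemma is the central estimate. Whatever the input, a polynomial can nearly annihilate the output only if its top part nearly vanishes on the asymptote.

**Lemma 8.** *In either situation, let $\rho$ be any input and put $Q(c)=\mathrm{Tr}[T\rho T^\dagger c^\dagger c]$. Every $c$ of $w$-degree at most $t$ satisfies*

$$\|c_{\rm top}\circ\varphi\|^2\lesssim Q(c).$$

*Proof.* Write $\pi S_0r=A_0x+B_0p=Za^\dagger+\bar Za$, where $Z=(A_0+iB_0)/\sqrt2$. As $S_0$ is symplectic, $A_0B_0^T$ is symmetric. Therefore

$$2ZZ^\dagger=A_0A_0^T+B_0B_0^T\succeq\|S_0\|^{-2}I,$$

and $\|Z^{-1}\|\lesssim1$.

Put $h(z)=(c_{\rm top}\circ\varphi\circ q)(Zz)$, which is homogeneous of degree $t'$. If $\chi$ is a unit vector with $m$ photons, Lemma 7(ii) gives

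$$\Pi_{m+t'}\,T^\dagger cT\,\chi=h(a^\dagger)\chi.$$

Wick's theorem gives Bombieri's inequality in the form

$$h(a^\dagger)^\dagger h(a^\dagger)=\sum_\mu\frac1{\mu!}(\partial^\mu h)(a^\dagger)\,(\partial^\mu h)(a^\dagger)^\dagger\succeq\sum_{|\mu|=t'}\mu!\,|h_\mu|^2\ge\|h\|^2.$$

Averaging over an eigenbasis of $\rho$ yields $Q(c)\ge\|h\|^2$.

It remains to undo the substitutions. Substituting coordinatewise powers sends distinct monomials to distinct monomials, so it preserves the coefficient norm. Each linear substitution, including $Z$, can be inverted at a cost $\lesssim1$. Thus $\|c_{\rm top}\circ\varphi\|\lesssim\|h\|$. ∎

**Finding the asymptote by convex programming.** A *pseudo-expectation* is a linear functional $\lambda$ on real commutative polynomials in $r$ of ordinary degree at most $t$, with $\lambda(1)=1$ and $\lambda(g^2)\ge0$ for $\deg g\le t/2$. We extend it complex-linearly.

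Let $\mathcal K$ be the set of pseudo-expectations that are bounded by $M^{C_0}$ on monomials and satisfy the following normalization.

- In Situation A, $\lambda(rr^T)\preceq I$ and $\lambda(|r|^2)=n$.
- In Situation B, $\lambda$ agrees with the standard Gaussian on polynomials in $x$ alone.

The set $\mathcal K$ does not depend on the unknown gates. For $C_0=C_0(d,k)$ large enough, it contains a true expectation $\lambda_*$ supported on the asymptote. In Situation A, take the standard Gaussian on that subspace. In Situation B, take the law of $\varphi(\xi)$ for standard Gaussian $\xi$.

**Lemma 9.** *Let $\rho$ have at most $E$ photons, and suppose the matrix of $Q$ is known to operator norm error $\delta\le1$. In time $\mathrm{poly}(M,\log(1/\delta))$ one can find $\lambda\in\mathcal K$ with*

$$\lambda(|u|^2)\lesssim\delta^{1/(2k^d)}.$$

*Proof.* Taking the Hermitian part of the estimate and adding $2\delta I$ gives a form $\tilde Q$ with

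$$Q(c)+\delta\|c\|^2\le\tilde Q(c)\le Q(c)+3\delta\|c\|^2.$$

Define

$$\Psi(\lambda)=\max_{c\ne0}\frac{|\lambda(c_{\rm top})|^2}{\tilde Q(c)},$$

where $c$ ranges over polynomials of $w$-degree at most $t$. This is a convex quadratic function of $\lambda$, computed from $\tilde Q^{-1}$.

The set $\mathcal K$ is bounded and is defined by linear and semidefinite constraints. Within its affine hull it contains a ball of radius $\gtrsim1$ around a centered Gaussian, of covariance $I/2$ in Situation A and $I$ in Situation B. The ellipsoid method [19] therefore finds $\lambda\in\mathcal K$ minimizing $\Psi$ up to additive error 1.

In both situations $\lambda_*$ is the law of $\varphi(\xi)$ for a centered Gaussian $\xi$ of covariance $\lesssim1$. So $|\lambda_*(c_{\rm top})|\lesssim\|c_{\rm top}\circ\varphi\|$, and Lemma 8 gives

$$\Psi(\lambda)\le\Psi(\lambda_*)+1\lesssim1.$$

Now test with $c=TNT^\dagger-m$, where $m$ is the photon number of $\rho$. This polynomial is used only in the analysis. It has $Q(c)=0$ and $\|c\|\lesssim1$, so $|\lambda(c_{\rm top})|\lesssim\sqrt\delta$. By Lemma 7(i), $c_{\rm top}=\frac12|S_0^{-1}(0,q'(u))|^2$. Inequalities between quadratic forms are certified by sums of squares, so

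$$\lambda(|q'(u)|^2)\lesssim\sqrt\delta.$$

We remove the maps of $q'$ from the outside in. All intermediate polynomials have degree at most $t/2$. For a linear map, $\lambda(|v|^2)\le\|A^{-1}\|^2\lambda(|Av|^2)$. For a power map, Cauchy–Schwarz shows that $i\mapsto\lambda(v_j^{2i})$ is log-convex on $0\le i\le k$, so $\lambda(v_j^2)\le\lambda(v_j^{2k})^{1/k}$. There are at most $d$ power maps, and the bound follows. ∎

**Algorithm, proof of correctness, and error analysis.** The algorithm measures once and then removes the gates classically, starting from the output side.

*Proof of Theorem 2.* A heterodyne outcome $\alpha$ satisfies

$$\mathbb E[\alpha^\mu\bar\alpha^{\mu'}]=\mathrm{Tr}[U\rho U^\dagger a^\mu a^{\dagger\mu'}].$$

All moments of order $O(1)$ are $\lesssim1$. Median-of-means estimation thus gives all moments up to order $4k^{d+1}$ to error $\delta_0$, with probability at least $1-\beta$, from $\lesssim\delta_0^{-2}\log(2/\beta)$ samples. We condition on this event.

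In the analysis we maintain an exact factorization

$$U=T_1\cdots T_i\,T.$$

The algorithm holds gates $\hat T_1,\dots,\hat T_i$ whose parameters are within $\delta_i\ge\delta_0$ of those of $T_1,\dots,T_i$. Conjugating polynomials by these gates gives the moments of $T\rho T^\dagger$ to error $\lesssim\delta_i$.

While $T$ has $\ell$ phase layers, the form $Q$ involves moments of order $2t\le4k^\ell$, and the removed gates make up at most $d-\ell+1$ phase layers. The measured moments therefore suffice. Lemma 9 returns $\lambda$ with $\lambda(|u|^2)\le\eta^2$, where $\eta\lesssim\delta_i^{1/(4k^d)}$.

We start with $T=U$ and repeat Steps 1 and 2 until $T$ is Gaussian.

*Step 1: find the frame of the last layer.* Here $T$ is in Situation A. Let $\Lambda$ be the orthogonal projector onto the asymptote $L=\{S(0,\xi)\}$, which is a Lagrangian subspace. Put $\Sigma=\lambda(rr^T)$. We have $0\preceq\Sigma\preceq I$, $\mathrm{Tr}\,\Sigma=n$ and $\mathrm{dist}(r,L)\le\|S\||u(r)|$. Hence

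$$\|\Sigma-\Lambda\|_F^2\le2\,\mathrm{Tr}[\Sigma(I-\Lambda)]\le2\|S\|^2\eta^2.$$

Let the columns of $Y$ be the top $n$ orthonormal eigenvectors of $\Sigma$. Then $\|YY^T-\Lambda\|\lesssim\eta$. The polar factor $Y_*$ of $\Lambda Y$ is thus an orthonormal basis of $L$ with $\|Y-Y_*\|\lesssim\eta$.

The matrix $[\Omega Y_*,Y_*]$ is orthogonal and commutes with $\Omega$, so it defines a passive gate $T_{i+1}$. The algorithm defines $\hat T_{i+1}$ by the polar factor of $[\Omega Y,Y]$. This matrix is also orthogonal and commutes with $\Omega$, and its error is $\lesssim\eta$.

Let $G$ be the last Gaussian layer of $T$, and put $G'=T_{i+1}^\dagger G$. The matrix of $G'$ preserves $\{x=0\}$. Thus $G'^\dagger xG'=Ax+b$ with $\|A^{\pm1}\|\lesssim1$, and

$$G'e^{iP_\ell(x)}=e^{iP(x)}G',\qquad P(x)=P_\ell(A^{-1}(x-b)).$$

The remainder is now $e^{iP(x)}V$, where $V$ has depth $\ell-1$ and last Gaussian layer $G'G_{\ell-1}$. The upper right block of that layer is $A\,B(S_{\ell-1})$. We are therefore in Situation B with $w=k$.

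*Step 2: read off the phase polynomial.* In Situation B, let $\mathrm{He}_\mu(x)$ be the monic Hermite polynomial with $|\mu|=w$. Since $\lambda$ is standard Gaussian in $x$, integration by parts gives $\lambda(\mathrm{He}_\mu\,\partial_jP^*)=\partial^\mu\partial_jP^*$, a constant. By Cauchy–Schwarz,

$$\big|\lambda(p_j\mathrm{He}_\mu)-\partial^\mu\partial_jP^*\big|=|\lambda(u_j\mathrm{He}_\mu)|\le\sqrt{\mu!}\;\eta.$$

This determines every coefficient of $P^*$ to error $O(\eta)$. We remove the gate $e^{iP^*(x)}$ and solve a new convex program with $w-1$ in place of $w$. After the round with $w=2$, the remaining phase is at most quadratic and merges with the last Gaussian layer of $V$. The remainder is a regular circuit of depth $\ell-1$.

*Step 3: the last Gaussian.* Now $T^\dagger rT=Sr+b$. The state $T\rho T^\dagger$ has mean $b$ and covariance $S\Sigma_0S^T$. By Lemma 5, these give the Gaussian gate with matrix $(SS^T)^{1/2}$ and displacement $b$, to error $\lesssim\delta_i$. By the polar decomposition, removing this gate leaves a passive unitary $O$.

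*Total error.* We have $U=T_1\cdots T_K\,O$ with $K=dk+1$. We output $\hat U=\hat T_1\cdots\hat T_K$, which has depth $d$ after consecutive phase gates are merged. Since $\delta_{i+1}\lesssim\delta_i^{1/(4k^d)}$, a choice $\delta_0=(\varepsilon/M)^C$ makes all errors smaller than any prescribed fixed power of $\varepsilon/M$. This also justifies the perturbation arguments in Steps 1 and 3.

Up to a phase, $T_i^\dagger\hat T_i$ is a product of at most two unitaries $e^{iH}$ with $\deg H=O(1)$ and $\|H\|\lesssim\delta_K$. For a phase gate, $H$ is the difference of the two polynomials. For a Gaussian gate, the two factors are a small displacement and the exponential of a small quadratic Hamiltonian.

Let $\chi$ be a unit vector with at most $E$ photons, and put $\chi_i=T_{i+1}\cdots T_KO\chi$. Then

$$\|(e^{iH}-I)\chi_i\|\le\|H\chi_i\|\lesssim\delta_K.$$

Telescoping over $i$ and absorbing the phases into $O$ gives $\|(U-\hat UO)\Pi_{\le E}\|\lesssim\delta_K$. Our choice of $\delta_0$ makes this at most $\varepsilon$. ∎

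*Proof of Corollary 3.* The algorithm also gives the first four moments of the remainder $O|\boldsymbol f\rangle$, to any inverse-polynomial accuracy. If the estimated photon number is below $1/2$, this state is the vacuum, and we take $V=\hat U$.

Otherwise we apply [1, Theorem 2]. For a passive $O$, it takes the second and fourth moment matrices of $O|\boldsymbol f\rangle$, with errors $\varepsilon_1$ and $\varepsilon_2$, and efficiently returns a Gaussian $G$ and a Fock state $|\boldsymbol g\rangle$ with

$$|\langle\boldsymbol f|O^\dagger G|\boldsymbol g\rangle|\ge1-O(\varepsilon_1n^2f_{\max}^3+\varepsilon_2n^2f_{\max}).$$

Take $V=\hat UG$. The claim follows from $f_{\max}\le E$ and the triangle inequality. ∎

**Regularity under perturbation.** *Proof of Proposition 4.* Put $\zeta=\nu\beta/(3nd)$. Each perturbed $\gamma_{\ell j}$ has modulus below $\zeta$ with probability at most $\zeta/\nu$.

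Let $B$ and $B'$ be the upper and lower right blocks of $S_\ell$. A phase rotation replaces $B$ by $\mathrm{Im}[e^{i\theta}(B'+iB)]$. Since $B^TB'$ is symmetric, we can write $B'+iB=ZA$, where $Z$ is unitary and

$$A=(B^TB+B'^TB')^{1/2}\succeq I/\kappa$$

is real. If $e^{2i\phi_j}$ are the eigenvalues of $ZZ^T$, the singular values of $\mathrm{Im}(e^{i\theta}Z)$ are $|\sin(\theta+\phi_j)|$. Each is below $\zeta$ with probability at most $\pi\zeta/(2\nu)$.

A union bound gives total failure probability at most $3nd\zeta/\nu=\beta$. Outside this event the circuit is $(\kappa/\zeta)$-regular. ∎

## Broad impact

Iosue et al. proposed higher moments as a general tool for non-Gaussian tomography and demonstrated them at order four. Our results carry this program to regular circuits with any constant number of non-Gaussian layers. They also show that the moments of one output state determine the circuit, up to linear optics on its input. Such a device can in principle be characterized from a single source about which nothing is known except that its photon number is definite and bounded.

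Proposition 6 also constrains state preparation. No finite circuit of Gaussian and polynomial phase gates maps the vacuum exactly to a single photon, or to any other non-Gaussian state of finite stellar rank.

The main open question is whether regularity can be removed from Theorem 2. For Fock inputs, Theorem 1(b) shows that any obstruction must be computational.
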